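# What Does Sparse Attention Approximate? Exact Attention at a Lower Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ sparse attention is used as a substitute for exact softmax attention. Deng, Song, Xiong and Yang study it on inputs with independent bounded entries and propose a window of $n^C$ tokens. Such a window can discard almost all of the softmax mass, and then bounds based on discarded mass say nothing about the output. We show that **the output is still close to exact attention, but at a lower temperature.** For i.i.d. tokens whose entries are independent, bounded and satisfy a doubling condition, we prove the following.

- For every query, the top-$n^C$ output is within $O(\sqrt{\log\log n})$ of the output of the softmax row with the same entropy. The constant does not depend on the query or on the dimension $d\le n^c$. At the original temperature the error can have order $\sqrt{\log n}$.
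- The same holds for every nondecreasing log-concave attention rule of entropy $\Omega(\log n)$, including top-$p$, sparsemax, entmax, and normalized ReLU and sigmoid attention.
- The rate $\sqrt{\log\log n}$ is optimal, however the temperature is chosen. For queries that are spread over many coordinates, an explicit temperature makes the error tend to zero.

## 1 Introduction

Attention [VSP+17] lets each token of a language model average over all $n$ tokens of its context, at a total cost quadratic in $n$. Sparse attention lowers this cost by keeping the $k$ largest weights in each row and renormalizing them.

Deng, Song, Xiong and Yang [DSXY24] analyze this operation when the input has independent bounded entries. They argue that a window $k=n^C$ makes the entrywise error of the attention matrix vanish. The next layer, however, receives a weighted average of values, and $n$ small errors can add up. Take $d=1$, random sign inputs, and all weight matrices equal to $1$. Then the sparse output is $\pm1$, while the exact output tends to $\pm\tanh 1$. (The appendix of [DSXY24] also states its bound with the value matrix attached. Its proof treats only the weights, and this example rules out the stronger form.)

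The sparse output is therefore biased, and we ask what it is close to:

> *When sparse attention does not approximate the attention it was cut from, what does it approximate?*

A natural candidate is exact attention with its scores multiplied by some $\beta\ge1$. For Gaussian tokens this is easy to believe, because the mean of a token given its score moves along a line. For bounded entries, exact attention traces a curve in $\mathbb R^d$, such as $(\tanh\beta q_j)_{j\le d}$ for signs. One scalar must then fit all $d$ coordinates, and the query may have entries of many different sizes.

**Our Contributions.** We determine how well one scalar can do this.

- We prove that top-$n^C$ attention is within $O(\sqrt{\log\log n})$ of exact attention at a temperature computed from the scores alone (see Section 4).
- We prove that, to the same accuracy, the output of a log-concave attention rule depends on the rule only through its entropy (see Section 5).
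- For spread queries we obtain vanishing error, and a formula for the diverging error at the original temperature (see Section 6).
- We prove a matching lower bound, and show that the doubling condition cannot simply be dropped (see Section 7).

All results are asymptotic, and we have not optimized constants.

## 2 Related Work

**Error of Sparse Attention.** The closest general bounds are those of Tzachristas et al. [TDT+25] and Yang and Li [YL26]. They write the output error as the discarded mass times the gap between the mean kept value and the mean discarded value. They also show that Gaussian scores of fixed variance need a linear window to retain constant mass. Jebraeeli [Jeb26] computes the contribution of the discarded tokens, assuming Gaussian scores and values whose conditional mean is linear in the score. Our main theorems assume neither, and they apply when the discarded mass tends to one.

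**Temperature and Normalization.** Softmax over independent Gaussian scores is Derrida's random energy model [Der81]. Bruno et al. [BCL+26] find the temperature regimes of softmax attention in fixed dimension. Veličković et al. [VPBP25] adapt the temperature to the entropy of a row. Sparsemax [MA16] and entmax [PNM19] change the normalization itself. We know of no earlier bound, uniform in the query and the dimension, that compares the outputs of these different rules at equal entropy.

**Conditioning and Tilting.** The idea that conditioning on a large sum resembles an exponential tilt is the classical Gibbs conditioning principle [Csi84, DZ96]. Yang et al. [YSS+24] prove a related equivalence between best-of-$N$ sampling and a tilted policy, to leading order and for identically distributed reward increments. For arbitrary halfspaces of the Boolean cube, Keller and Klein [KK19] determine the length of the centroid up to a constant factor. We need to locate the output vector itself, for arbitrary coefficients and a finite context. Our proof borrows tilting combined with a normal approximation from [BR60], and the Pythagorean identity for relative entropy from [Csi75]. Lemma C.2 adapts the usual proof of the level-1 inequality.

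## 3 Preliminary

**Assumption.** The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$ are independent samples from a law $\mu$ with the following properties.

- **Independent Entries.** $\mu=\mu^{(1)}\otimes\cdots\otimes\mu^{(d)}$.
- **Bounded Entries.** Each $\mu^{(j)}$ is supported in $[-B,B]$.

This is the model of [DSXY24] with identically distributed rows. Without some such restriction, that model contains every bounded deterministic matrix.

**Definition 3.1 (Regular inputs).** The law $\mu$ is *$\kappa$-regular* if, for every $j$, every $\rho>0$, and $a$ equal to the minimum or the maximum of the support of $\mu^{(j)}$,
$$\mu^{(j)}([a-2\rho,a+2\rho])\le\kappa\,\mu^{(j)}([a-\rho,a+\rho]).$$

Examples include signs, any fixed law on a finite alphabet, clipped Gaussians, and densities bounded above and below on an interval.

**Attention Computation.** Fix a query $q\in\mathbb R^d$ and let $s_i=\langle q,x_i\rangle$. For a probability vector $\pi$ on $[n]$, write
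$$\mathrm{out}(\pi)=\sum_i\pi_ix_i,\qquad H(\pi)=-\sum_i\pi_i\log\pi_i.$$
Exact attention at inverse temperature $\beta\ge0$ has weights $p_i^\beta\propto e^{\beta s_i}$. Standard attention is $p^1$, and $p^\infty$ is uniform on the largest scores.

### 3.1 Sparse Attention and Other Rules

**Definition 3.2 (Sparse attention).** Let $T$ be the set of tokens whose score is at least the $k$-th largest score. As in [DSXY24], ties are kept. The top-$k$ weights are $\hat p_i\propto e^{s_i}\mathbf 1_{i\in T}$.

**Definition 3.3 (Log-concave rule).** A probability vector $\pi$ is a *log-concave rule* if $\pi_i=\phi(s_i)$ for some nondecreasing log-concave $\phi:\mathbb R\to[0,\infty)$. The function $\phi$ may depend on $X$.

Up to normalization, top-$k$ and top-$p$ use $e^s\mathbf 1_{s\ge t}$. Sparsemax, entmax and ReLU attention use $(s-t)_+^a$ with $a>0$. Sigmoid attention uses $1/(1+e^{t-s})$. Every $p^\beta$ is also a log-concave rule.

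### 3.2 The Matched Temperature

Unless all scores are equal, $H(p^\beta)$ is continuous and strictly decreasing on $[0,\infty]$. A log-concave rule gives its largest weight to every maximizer of the score, so its entropy lies between $H(p^\infty)$ and $\log n$.

**Definition 3.4.** For a log-concave rule $\pi$, let $\beta(\pi)\in[0,\infty]$ solve $H(p^{\beta})=H(\pi)$. If all scores are equal, put $\beta(\pi)=1$.

**Problem Definition.** Determine how large $\min_\beta\|\mathrm{out}(\hat p)-\mathrm{out}(p^\beta)\|_2$ can be, and find a temperature that achieves this order.

## 4 Theoretical Insight I: Sparse Attention Is Colder Exact Attention

**Theorem 4.1.** Fix $C\in(0,1)$ and $\kappa\ge1$. There are $c>0$ and $n_0$, depending only on $C$ and $\kappa$, with the following property. Let $n\ge n_0$ and $d\le n^c$, let $\mu$ be $\kappa$-regular, and let $q\in\mathbb R^d$ be arbitrary. With probability at least $1-n^{-c}$, simultaneously for all $k\in[n^C,n]$, we have $\beta(\hat p)\ge1$ and
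$$\|\mathrm{out}(\hat p)-\mathrm{out}(p^{\beta(\hat p)})\|_2\le250B\sqrt{\log\log n}.$$

*Proof sketch.* Either the sparse row has entropy $\Omega(\log n)$ and Theorem 5.1 applies, or the discarded mass is polynomially small. The full proof is in Appendix C.2. ∎

**Discussion.** In the notation of [DSXY24], let $Q=XW_Q$, $K=XW_K$, $V=XW_V$ and $W=W_QW_K^\top/\sqrt d$. Row $i$ has query $W^\top x_i$ and output $W_V^\top\mathrm{out}(\cdot)$. If the diagonal is masked, we can condition on $x_i$ and apply the theorem to the other tokens. By Markov's inequality, with probability $1-o(1)$, all but an $n^{-c/2}$ fraction of the rows of
$$\mathsf{SparseAttn}(Q,K,V)-\mathsf{Attn}(\mathrm{diag}(\beta_1,\dots,\beta_n)Q,K,V)$$
have norm $O(B\|W_V\|_{\rm op}\sqrt{\log\log n})$. The parameter $R=B^2\|W\|_F$, which enters the bounds of [DSXY24] exponentially, does not appear.

The mask is unnecessary for a row whose diagonal score lies below its window. That entry has weight at most $1/k$ at every temperature, so restoring it moves $\mathrm{out}(p^{\beta_i})$ by at most $2B\sqrt d/k$.

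## 5 Theoretical Insight II: Entropy Determines the Output

**Theorem 5.1.** Under the hypotheses of Theorem 4.1, with probability at least $1-n^{-c}$, every log-concave rule $\pi$ with $H(\pi)\ge C\log n$ satisfies
$$\|\mathrm{out}(\pi)-\mathrm{out}(p^{\beta(\pi)})\|_2\le250B\sqrt{\log\log n}.$$

*Proof sketch.* A suitable tangent to $\log\phi$ bounds $\pi$ entrywise by $\mathrm{polylog}(n)$ times a softmax row. That row behaves like a product measure, so reweighting it by factors of at most $M$ moves its mean by $O(B\sqrt{\log M})$. An entropy identity then transfers the comparison to $\beta(\pi)$. The full proof is in Appendix C.1. ∎

**Discussion.** One event covers all rules, including rules chosen after seeing the input. If sparsemax, top-$k$ and sigmoid attention have the same entropy, at least $C\log n$, then their outputs are within $500B\sqrt{\log\log n}$ of each other.

## 6 Theoretical Insight III: Spread Queries Give Vanishing Error

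Let $m_0$ and $\Sigma$ be the mean and covariance of $\mu$. Put $\sigma^2=q^\top\Sigma q$ and $\bar q=\Sigma q/\sigma$. The next theorem does not need regularity.

**Theorem 6.1.** Fix $C\in(0,1)$, and let $k=\lceil n^C\rceil$ and $\ell=\log(n/k)$. There is $c>0$ such that the following holds for large $n$. Suppose that $d\le n^c$, $0<\sigma\le\sqrt\ell$ and $B\|q\|_\infty\le\sigma/\log^2n$. Put $\beta=\sqrt{2\ell}/\sigma$. With probability at least $1-n^{-c}$,
$$\mathrm{out}(\hat p)\approx m_0+\sqrt{2\ell}\,\bar q,\qquad \mathrm{out}(p^\beta)\approx m_0+\sqrt{2\ell}\,\bar q,\qquad \mathrm{out}(p^1)\approx m_0+\sigma\bar q,$$
where each error has norm $O_C(B\log\log n/\sqrt{\log n})$.

*Proof sketch.* The sparse row is $p^\beta$ reweighted by a narrow function of the score, placed near its mean. Integration by parts shows that this function is almost uncorrelated with the token. The full proof is in Appendix D.1. ∎

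**Discussion.** Take sign inputs, a masked diagonal, $W=(R/\sqrt d)I$ with $R>0$ fixed, and $\log^4n\le d\le n^c$. Then $\sigma=R$ and $\|\bar q\|_2=1$. In a typical row, the distance between top-$n^C$ attention and standard attention is
$$\sqrt{2(1-C)\log n}-R+o(1).$$
Its distance to exact attention with $R$ replaced by $\sqrt{2(1-C)\log n}$ is $o(1)$. To this accuracy, the sparse output does not depend on $R$ at all.

## 7 Theoretical Insight IV and V: Limits of a Single Temperature

In this section $C\in(0,1)$ is fixed, $k=\lceil n^C\rceil$ and $B=1$.

### 7.1 Theoretical Insight IV: The Rate Is Optimal

**Theorem 7.1.** For uniform sign inputs there are $d=O(\log n)$ and a query with $\|q\|_2\le2$ such that, with probability $1-o(1)$,
$$\min_{\beta\in[0,\infty]}\|\mathrm{out}(\hat p)-\mathrm{out}(p^\beta)\|_2\ge\tfrac1{15}\sqrt{\log\log n}.$$

*Proof sketch.* The window holds two groups of comparable size. On $\Theta(\log\log n)$ coordinates, one group is unbiased and the other is constant. No temperature reproduces their average. The full proof is in Appendix D.2. ∎

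### 7.2 Theoretical Insight V: Boundedness Alone Is Not Enough

**Theorem 7.2.** There are $d=O(\log n)$, a product law on $[-1,1]^d$ and a query such that, with probability $1-o(1)$, the distance from $\mathrm{out}(\hat p)$ to the convex hull of $\{\mathrm{out}(p^\beta):\beta\in[0,\infty]\}$ is at least $(1-o(1))\sqrt{\log_2(n/k)}$.

*Proof sketch.* One rarely nonzero coordinate creates a few sink tokens. As the temperature falls, they absorb the softmax before it distinguishes among the other tokens. The full proof is in Appendix D.3. ∎

## 8 Conclusion and Future Discussion

On regular inputs, the worst-case distance from top-$n^C$ attention to the family of exact attentions has order $\sqrt{\log\log n}$, and entropy matching attains this order.

**Takeaway 1: The window acts as a temperature.** A head with spread queries and bounded score variance behaves, after top-$k$ truncation, as if its scores had standard deviation $\sqrt{2\log(n/k)}$.

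**Takeaway 2: Normalizations should be compared at equal entropy.** In this model, a change of temperature accounts for their difference up to $O(\sqrt{\log\log n})$.

**Future Direction: Smaller windows and dependent entries.** Our proofs need a polynomial window and independent coordinates. We leave open windows of size $n^{o(1)}$, and we have not tested the predictions on trained models.

# Appendix

## A Preliminary

### A.1 Notations

Replacing $(x,q)$ by $(x/B,Bq)$, we assume $B=1$. We write $L=\log n$ and $\|\cdot\|$ for the Euclidean norm. Throughout, $n$ is large in terms of the fixed constants.

### A.2 Basic Facts for Tilting

**Fact A.1.** Let $\nu$ be a probability measure and $S$ a bounded function. Put $\nu_\gamma\propto e^{\gamma S}\nu$ and $h(\gamma)=\mathrm{KL}(\nu_\gamma\|\nu)$. Let $0\le a\le b<\infty$.

- Part 1. $h'(\gamma)=\gamma\mathrm{Var}_{\nu_\gamma}S$, and $\mathrm{KL}(\nu_b\|\nu_a)\le h(b)-h(a)$.
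- Part 2. For $\gamma\in[a,b]$, we have $\nu_\gamma\le e^{h(b)-h(a)}(\nu_a+\nu_b)$.
- Part 3. $\nu_\gamma(S\ge t)$ is nondecreasing in $\gamma$.

*Proof.* The derivative of $\mathbb E_{\nu_\gamma}g(S)$ is $\mathrm{Cov}_{\nu_\gamma}(g(S),S)$, which is nonnegative for nondecreasing $g$. This gives Part 3, and differentiation also gives $h'$. Next,
$$h(b)-h(a)-\mathrm{KL}(\nu_b\|\nu_a)=a(\mathbb E_{\nu_b}S-\mathbb E_{\nu_a}S)\ge0.$$
For Part 2, write $\gamma=\lambda a+(1-\lambda)b$ and let $w_\gamma=d\nu_\gamma/d\nu$. Then $w_\gamma=w_a^\lambda w_b^{1-\lambda}/\mathbb E_{\nu_b}(w_a/w_b)^\lambda$. By Jensen's inequality the denominator is at least $e^{-\mathrm{KL}(\nu_b\|\nu_a)}$. ∎

For $\nu$ uniform on $[n]$, we have $\nu_\gamma=p^\gamma$ and $h(\gamma)=L-H(p^\gamma)$. In this case the inequality in Part 1 extends to $b=\infty$ by continuity.

### A.3 Probability Tools

Besides Pinsker's inequality and the Chernoff bound for binomials, we use the following results.

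- **(T1) Hoeffding [Hoe63].** If $x$ has independent coordinates in $[-1,1]$ and mean $m$, then $\log\mathbb Ee^{\langle v,x-m\rangle}\le\|v\|^2/2$. Hence $\mathbb E(\langle v,x-m\rangle-r)_+\le e^{-r^2/2}$ for unit $v$ and $r\ge1$. By the variational formula for relative entropy, any law with relative entropy $\Delta$ with respect to the law of $x$ has mean within $\sqrt{2\Delta}$ of $m$.
- **(T2) Berry–Esseen [She10].** A sum of independent centered variables $\xi_j$, with total variance $\tau^2$, is within Kolmogorov distance $\sum_j\mathbb E|\xi_j|^3/\tau^3$ of $\mathcal N(0,\tau^2)$.
- **(T3) Symmetrization and contraction [LT91].** For independent uniform signs $\zeta_i$, we have $\mathbb E\sup_f\sum_i(f(x_i)-\mathbb Ef)\le2\,\mathbb E\sup_f\sum_i\zeta_if(x_i)$. For bounded $U\subset\mathbb R^n$ and $1$-Lipschitz functions $g_i$, we have $\mathbb E\sup_{a\in U}\sum_i\zeta_ig_i(a_i)\le\mathbb E\sup_{a\in U}\sum_i\zeta_ia_i$.
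- **(T4) Bretagnolle–Huber [Tsy09, Lemma 2.6].** $\sum_i\min(\pi_i,\pi_i')\ge\frac12e^{-\mathrm{KL}(\pi\|\pi')}$.
- **(T5) Zero bias [GR97].** If $\xi$ is centered and nonconstant with $|\xi|\le\eta$, there is an absolutely continuous variable $\xi^*$ with $|\xi^*|\le\eta$ such that $\mathbb E\xi g(\xi)=\mathrm{Var}(\xi)\,\mathbb Eg'(\xi^*)$ for all Lipschitz $g$.

## B Problem Definitions

### B.1 Tilted Inputs

Let $S(x)=\langle q,x\rangle$, and define
$$\Lambda(\gamma)=\log\mathbb E_\mu e^{\gamma S},\qquad w_\gamma(s)=e^{\gamma s-\Lambda(\gamma)}.$$
The measure $\mu_\gamma=w_\gamma(S)\mu$ is a product measure. Write $\mathbb E_\gamma$ for its expectation, $m_\gamma$ for its mean, and $h(\gamma)=\mathrm{KL}(\mu_\gamma\|\mu)$. Then
$$Z_\gamma:=\log w_\gamma(S)-h(\gamma)=\sum_j\xi_j,\qquad \xi_j=\gamma q_j\,(x-m_\gamma)_j,$$
and the $\xi_j$ are independent and centered under $\mu_\gamma$.

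Let $h(\infty)=\sup_\gamma h(\gamma)$. We choose a finite $\bar\gamma>0$ as follows.

- **Case I:** $h(\infty)>(1-C/2)L$. Choose $h(\bar\gamma)=(1-C/2)L$.
- **Case II:** $h(\infty)\le(1-C/2)L$. Choose $h(\bar\gamma)\ge h(\infty)-1$.

Fix a grid $0=\gamma_0<\dots<\gamma_J=\bar\gamma$ with $J\le L$ and $h(\gamma_{j+1})-h(\gamma_j)\le1$.

Let $\psi(y)=y^2e^{|y|/2}$. Regularity is used only through the following condition, where $K_0\ge1$ is a constant:
$$\sum_j\mathbb E_\gamma\psi(\xi_j)\le K_0L\quad\text{for all }\gamma\in[0,\bar\gamma].\tag{M}$$

### B.2 Helpful Definitions

Set
$$\theta=\frac{C}{16K_0},\quad \varepsilon=n^{-C\theta/36},\quad u=100\log L,\quad M=L^{202},\quad r=30\sqrt{\log L}.$$
We assume $d\le1/\varepsilon$. For $\gamma>0$, let $t(\gamma)=\Lambda'(\gamma)-u/\gamma$, the score at which $Z_\gamma=-u$. This function is continuous and strictly increasing, and $t(0+)=-\infty$. Put
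$$N(t)=|\{i:s_i\ge t\}|,\qquad \widehat{\mathbb E}_\gamma f=\frac1n\sum_iw_\gamma(s_i)f(x_i).$$

**Definition B.1 (Good event).** The event $\mathcal G$ consists of (G1)–(G3) at every grid point $\gamma$, together with (G4).

- (G1) $|\widehat{\mathbb E}_\gamma1-1|\le\varepsilon^3$ and $\max_iw_\gamma(s_i)\le\varepsilon^3n$.
- (G2) $\widehat{\mathbb E}_\gamma(\langle v,x-m_\gamma\rangle-r)_+\le2L^{-450}$ for all unit vectors $v$.
- (G3) If $\gamma>0$, then $N(t(\gamma))\ge\frac12ne^{-h(\gamma)}L^{-101}$.
- (G4) In Case I, $\widehat{\mathbb E}_{\bar\gamma}\mathbf 1\{Z_{\bar\gamma}\le-CL/4\}\le2\varepsilon^3$. In Case II, at least $\frac12ne^{-h(\infty)}$ tokens attain the largest score.

In Case I let $T_0=\{i:Z_{\bar\gamma}(x_i)>-CL/4\}$. Its tokens have $w_{\bar\gamma}(s_i)>n^{1-3C/4}$, so (G1) gives
$$|T_0|\le2n^{3C/4}.\tag{1}$$
Every token outside $T_0$ has score below $t(\bar\gamma)$.

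**Definition B.2 (Tame weights).** A probability vector $\pi$ is *tame* if there is $\gamma\in[0,\bar\gamma]$ such that $\pi_i\le Mw_\gamma(s_i)/n$ for all $i$.

## C Entropy Matching

By Lemmas C.5 and C.3, regular inputs satisfy (M) with $K_0=K_0(\kappa)$, and $\Pr[\mathcal G]\ge1-\varepsilon$. The two main proofs take place on $\mathcal G$.

### C.1 Main Result 1: Log-Concave Rules

*Proof of Theorem 5.1.* If $\pi$ is supported on the largest scores, then $\pi=p^\infty$ and the error is zero. Otherwise, since $\phi$ is nondecreasing, the mean score under $\pi$ lies in $[\frac1n\sum_is_i,\max_is_i)$. Hence some finite $\alpha\ge0$ gives $p^\alpha$ the same mean score.

For every finite $\gamma$, the quantity $\log p_i^\gamma$ is affine in $s_i$. It therefore has the same mean under $\pi$ and $p^\alpha$, which gives
$$\mathrm{KL}(\pi\|p^\gamma)=\Delta+\mathrm{KL}(p^\alpha\|p^\gamma),\qquad \Delta:=H(p^\alpha)-H(\pi).\tag{2}$$
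Taking $\gamma=\alpha$ shows that $\Delta=\mathrm{KL}(\pi\|p^\alpha)\ge0$.

By Lemma C.1, $\pi$ is tame. Part 1 of Lemma C.2 then gives $\pi\le6Mp^\gamma$ for some $\gamma$. Using this $\gamma$ in (2) yields $\Delta\le\log(6M)$.

Let $\beta=\beta(\pi)$. Since $H(p^\beta)\le H(p^\alpha)$, we have $\beta\ge\alpha$, and Fact A.1 gives $\mathrm{KL}(p^\beta\|p^\alpha)\le\Delta$. Both $p^\alpha$ and $p^\beta$ are log-concave rules of entropy at least $CL$, so both are tame. Apply Part 3 of Lemma C.2 to the pairs $(\pi,p^\alpha)$ and $(p^\beta,p^\alpha)$:
$$\|\mathrm{out}(\pi)-\mathrm{out}(p^\beta)\|\le8(r+3)\le250\sqrt{\log L}.\qquad∎$$

### C.2 Main Result 2: Top-$k$ Attention

*Proof of Theorem 4.1.* The vector $\hat p$ majorizes $p^1$. Thus $H(\hat p)\le H(p^1)$, and $\beta:=\beta(\hat p)\ge1$.

Suppose that $\hat p$ is tame. Part 1 of Lemma C.2 gives $\max_i\hat p_i\le6M\varepsilon^3\le\varepsilon$, so $H(\hat p)\ge(C\theta/36)L$. We apply Theorem 5.1 with $C\theta/36$ in place of $C$, intersecting the two good events and decreasing $c$.

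Suppose that $\hat p$ is not tame. By Lemma C.1 we are in Case I. Since $|T_0|<k$ by (1), the least kept score $s_-$ belongs to a token outside $T_0$. Thus $s_-<t(\bar\gamma)$ and $T_0\subseteq T$.

To the right of $s_-$, the function $\log\phi$ has slope at most $1$. Lemma C.1 says that $\phi/w_{\bar\gamma}$ is nondecreasing on $[s_-,t(\bar\gamma)]$, so $\bar\gamma\le1$. By Part 3 of Fact A.1, (G1) and (G4),
$$\delta:=p^1(T^c)\le p^{\bar\gamma}(T_0^c)\le3\varepsilon^3.$$

We have $\|\hat p-p^1\|_1=2\delta$. Fact A.1 and the chain rule for entropy give
$$\mathrm{KL}(p^\beta\|p^1)\le H(p^1)-H(\hat p)\le H(\delta,1-\delta)+\delta L=O(\varepsilon^3L).$$
By Pinsker's inequality, $\|\hat p-p^\beta\|_1=O(\varepsilon^{3/2}\sqrt L)$. Every token has norm at most $\sqrt d\le\varepsilon^{-1/2}$, so the outputs differ by $o(1)$. ∎

### C.3 Domination by a Softmax Row

Given a log-concave rule, let $s_-$ be the least score with positive weight. We always use the following version of $\phi$. It is zero below $s_-$, log-linear between consecutive scores from $s_-$ on, and constant above the largest score. This version is nondecreasing and log-concave, and it is continuous on $[s_-,\infty)$.

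**Lemma C.1.** On $\mathcal G$, let $\pi$ be a log-concave rule that is not tame. Then we are in Case I, the ratio $\phi/w_{\bar\gamma}$ is nondecreasing on $(-\infty,t(\bar\gamma)]$, and $H(\pi)<CL$.

*Proof.* The weights sum to one, so $\phi(t)N(t)\le1$ for every $t$. For $\gamma\in(0,\bar\gamma]$, rounding $\gamma$ up to the grid in (G3) gives $N(t(\gamma))\ge\frac12ne^{-h(\gamma)-1}L^{-101}$. Since $w_\gamma(t(\gamma))=e^{h(\gamma)}L^{-100}$,
$$\frac{\phi(t(\gamma))}{w_\gamma(t(\gamma))}\le\frac{2eL^{201}}{n}\le\frac Mn.\tag{3}$$

Let $\Gamma$ be the inverse of $t$ on $(-\infty,t(\bar\gamma)]$, extended by the constant $\bar\gamma$ to the right. The function
$$s\mapsto\log\phi(s)-\int_0^s\Gamma$$
is continuous on $[s_-,\infty)$ and tends to $-\infty$. It therefore has a maximizer $s^\circ$. Put $\gamma=\Gamma(s^\circ)$.

The one-sided derivative conditions at $s^\circ$ show that $\gamma$ is a supergradient of the concave function $\log\phi$ there. Equivalently, $\phi/w_\gamma$ attains its maximum at $s^\circ$.

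If $s^\circ\le t(\bar\gamma)$, then $s^\circ=t(\gamma)$, and (3) would make $\pi$ tame. Hence $s^\circ>t(\bar\gamma)$ and $\gamma=\bar\gamma$. The log-concave function $\phi/w_{\bar\gamma}$ is nondecreasing up to its maximizer, so (3) gives
$$\pi_i\le Mw_{\bar\gamma}(s_i)/n\quad\text{whenever }s_i\le t(\bar\gamma).\tag{4}$$

In Case II, (G4) bounds every weight by $2e^{h(\bar\gamma)+1}/n$. For $s_i>t(\bar\gamma)$, this is at most $2eL^{100}w_{\bar\gamma}(s_i)/n$. Together with (4), this would make $\pi$ tame. So we are in Case I.

Now (4) and (G4) give $\pi(T_0^c)\le2M\varepsilon^3$. By (1),
$$H(\pi)\le\log2+\log(2n^{3C/4})+2M\varepsilon^3L<CL.\qquad∎$$

### C.4 Stability of the Output

**Lemma C.2.** On $\mathcal G$, the following hold for every $\gamma\in[0,\bar\gamma]$.

- Part 1. $w_\gamma(s_i)/n\le6\min(p_i^\gamma,\varepsilon^3)$ for all $i$.
- Part 2. If $0\le y_i\le L^{405}w_\gamma(s_i)/n$ for all $i$, then $\|\sum_iy_i(x_i-m_\gamma)\|\le(r+2)\sum_iy_i+1/L$.
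- Part 3. If $\pi,\pi'$ are tame and $\mathrm{KL}(\pi\|\pi')\le\log(6M)$, then $\|\mathrm{out}(\pi)-\mathrm{out}(\pi')\|\le4(r+3)$.

*Proof.* Let $a\le\gamma\le b$ be consecutive grid points. By Fact A.1 and (T1), we have $w_\gamma\le e(w_a+w_b)$, and both $m_a$ and $m_b$ are within $\sqrt2$ of $m_\gamma$.

**Proof of Part 1.** By (G1), $\sum_iw_\gamma(s_i)\le6n$ and $\max_iw_\gamma(s_i)\le6\varepsilon^3n$.

**Proof of Part 2.** For a unit vector $v$,
$$\begin{aligned}\sum_iy_i\big(\langle v,x_i-m_\gamma\rangle-r-2\big)
&\le L^{405}\,\widehat{\mathbb E}_\gamma(\langle v,x-m_\gamma\rangle-r-2)_+\\
&\le eL^{405}\sum_{g\in\{a,b\}}\widehat{\mathbb E}_g(\langle v,x-m_g\rangle-r)_+\\
&\le1/L.\end{aligned}$$
The first step uses the bound on $y$, the second uses the comparison with $a$ and $b$, and the last uses (G2).

**Proof of Part 3.** Let $\gamma,\gamma'$ witness the tameness of $\pi,\pi'$. Let $\rho$ be the probability vector proportional to $\min(\pi,\pi')$. By (T4), $\rho\le12M\min(\pi,\pi')$, and $12M^2\le L^{405}$. By Part 2, each step of the chain
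$$\mathrm{out}(\pi),\quad m_\gamma,\quad\mathrm{out}(\rho),\quad m_{\gamma'},\quad\mathrm{out}(\pi')$$
has length at most $r+3$. ∎

### C.5 Concentration of the Sample

**Lemma C.3.** Assume (M).

- Part 1. For a fixed $\gamma\in[0,\bar\gamma]$ and a fixed scalar or vector function $f$ with $\|f\|\le2\sqrt d$, we have $\|\widehat{\mathbb E}_\gamma f-\mathbb E_\gamma f\|\le\varepsilon^3$ with probability at least $1-\varepsilon^2$.
- Part 2. $\Pr[\mathcal G]\ge1-\varepsilon$.

*Proof.* Write $w_i=w_\gamma(s_i)$. We have
$$\mathbb E\,\frac1n\Big(\sum_iw_i^2\Big)^{1/2}\le\big(n^{-\theta}e^{\theta h(\gamma)}\mathbb E_\gamma e^{\theta Z_\gamma}\big)^{1/(1+\theta)}\le n^{(-C\theta/2+K_0\theta^2)/(1+\theta)}\le\varepsilon^6.\tag{5}$$
The first step uses $\|w\|_2\le\|w\|_{1+\theta}$ and Jensen's inequality. The second uses $h(\gamma)\le(1-C/2)L$ and Lemma C.4.

**Proof of Part 1.** By symmetrization and (5), the expected error is at most
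$$\frac2n\,\mathbb E\Big\|\sum_i\zeta_iw_if(x_i)\Big\|\le4\sqrt d\,\varepsilon^6\le\varepsilon^5.\tag{6}$$
Markov's inequality gives the claim.

**Proof of Part 2.** There are $O(L)$ conditions. We show that each fails with probability $O(\varepsilon^2)$.

Condition (G1) follows from Part 1 and (5).

For (G2), apply (T3) with $a_i=w_i\langle v,x_i-m_\gamma\rangle$ and $g_i(a)=(a-w_ir)_+$. The expected supremum over $v$ of the excess of the sample mean over the true mean is at most (6), with $f=x-m_\gamma$. We take the supremum over the unit ball, so it is nonnegative. By (T1), the true mean is at most $L^{-450}$. Markov's inequality gives (G2).

For (G3), Lemma C.4 gives
$$\mu(S\ge t(\gamma))\ge\mathbb E_\gamma\big[e^{-h(\gamma)-Z_\gamma}\mathbf 1_{|Z_\gamma|\le u}\big]\ge e^{-h(\gamma)}L^{-101}.$$
The expected count is at least $n^{C/2}L^{-101}$, so the Chernoff bound applies.

For (G4) in Case I, Lemma C.4 gives $\mu_{\bar\gamma}(Z_{\bar\gamma}\le-CL/4)\le n^{-C\theta/4+K_0\theta^2}\le\varepsilon^6$. Now use Part 1.

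In Case II, let $s^*$ be the essential supremum of $S$, and let $E=\{S\ge s^*-\delta\}$ with $\delta>0$. As $\gamma\to\infty$ we have $\mu_\gamma(E)\to1$, so the data processing inequality gives $h(\infty)\ge-\log\mu(E)$. Letting $\delta\to0$ shows that $\mu(S=s^*)\ge e^{-h(\infty)}\ge n^{C/2-1}$. The Chernoff bound gives (G4). ∎

### C.6 Concentration of the Score

**Lemma C.4.** Assume (M), and let $\gamma\in[0,\bar\gamma]$. Then $\mathbb E_\gamma e^{\lambda Z_\gamma}\le e^{K_0L\lambda^2}$ for $|\lambda|\le1/2$, and $\mu_\gamma(|Z_\gamma|\le u)\ge1/L$.

*Proof.* The first claim follows from independence and the inequality $e^y\le1+y+y^2e^{|y|}/2$.

For the second, let $\tau^2=\mathrm{Var}_\gamma Z_\gamma\le K_0L$. If $\tau\le u/2$, use Chebyshev's inequality. Otherwise, Jensen's inequality with weights $\xi_j^2/\tau^2$ gives
$$\tau^{-2}\sum_j\mathbb E_\gamma|\xi_j|^3\le2\log\Big(\tau^{-2}\sum_j\mathbb E_\gamma\psi(\xi_j)\Big)\le3\log L.$$
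The standard normal density exceeds $1/20$ on $[-2,2]$. By (T2),
$$\mu_\gamma(|Z_\gamma|\le u)\ge\frac{u}{10\tau}-\frac{6\log L}{\tau}=\frac{4\log L}{\tau}\ge\frac1L.\qquad∎$$

**Lemma C.5.** If $\mu$ is $\kappa$-regular, then $\sum_j\mathbb E_\gamma\psi(\xi_j)\le O_\kappa(h(\gamma))$ for all $\gamma\ge0$. In particular, (M) holds.

*Proof.* Let $h_j$ be the relative entropy of the $j$-th tilted marginal, so that $h(\gamma)=\sum_jh_j$. We show that $\mathbb E_\gamma\psi(\xi_j)=O_\kappa(h_j)$. We may assume $\gamma q_j\ne0$.

Let $Y\ge0$ be $|\gamma q_j|$ times the distance from the $j$-th coordinate to the endpoint favored by the tilt. Then $\xi_j=\mathbb E_\gamma Y-Y$. Regularity gives $\mu(Y\le2^i)\le\kappa^i\mu(Y\le1)$, so
$$\mathbb E_\gamma e^{3Y/4}=\frac{\mathbb E_\mu e^{-Y/4}}{\mathbb E_\mu e^{-Y}}\le e\Big(1+\sum_{i\ge1}\kappa^ie^{-2^{i-3}}\Big)=O_\kappa(1).$$
Hence $\mathbb E_\gamma Y$ and $\mathbb E_\gamma\psi(\xi_j)$ are both $O_\kappa(1)$. This settles the case $h_j\ge1$.

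Suppose that $h_j<1$. The log-density of the tilted marginal is $U=\xi_j+h_j$, which is bounded above by a constant $b=b(\kappa)$. On $(-\infty,b]$ we have
$$e^y\psi(y)\le O_\kappa(1)\,(ye^y-e^y+1),$$
because the ratio is continuous, has limit $2$ at $0$, and tends to $0$ at $-\infty$. Put $y=U$ and take expectations under $\mu$. This gives $\mathbb E_\gamma\psi(U)=O_\kappa(h_j)$. Finally,
$$\psi(U-h_j)\le2e^{1/2}(U^2+h_j^2)e^{|U|/2}=O(\psi(U)+h_j^2).\qquad∎$$

## D Vanishing Error and Lower Bounds

### D.1 Main Result 3: Spread Queries

*Proof of Theorem 6.1.* Put $\eta=4L^{-3/2}$ and $\delta=L^{-1/2}$.

**Step 1: Exact attention.** Suppose that $0\le\gamma\sigma\le2\sqrt L$. Then $|\xi_j|\le\eta$. Each tilted marginal has density between $e^{-\eta}$ and $e^\eta$, so its variance is $(1+O(\eta))\Sigma_{jj}$. Integrating the derivatives of $h$ and $m_\gamma$ gives
$$h(\gamma)=(1+O(\eta))\frac{\gamma^2\sigma^2}{2},\qquad\|m_\gamma-m_0-\gamma\Sigma q\|=O(\eta\gamma\sigma)=O(1/L),$$
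where we used $\|\Sigma q\|\le\sigma$.

It follows that we are in Case I, that $1<\beta\le\bar\gamma\le2\sqrt L/\sigma$, and that (M) holds with $K_0=5$. Lemma C.3 with $f=1$ and $f=x-m_\gamma$ proves the claims about $p^1$ and $p^\beta$. It remains to compare $\mathrm{out}(\hat p)$ with $m_\beta$.

**Step 2: The threshold.** Write $Z=Z_\beta$ and $\tau^2=\mathrm{Var}_\beta Z=\Theta(L)$. We have $h(\beta)=\ell+o(1)$. By (T2), under $\mu_\beta$ the variable $Z$ is within Kolmogorov distance $\eta/\tau$ of $G\sim\mathcal N(0,\tau^2)$.

Let $z^*$ be the $k$-th largest value of $Z(x_i)$. Since $ke^{h(\beta)+z^*}\le\sum_iw_\beta(s_i)\le2n$, we have $z^*\le1$. In the other direction,
$$\mu(-\log L-1\le Z\le-\log L)\ge e^{-h(\beta)}L\cdot\Omega(1/\tau)\ge2k/n.$$
By the Chernoff bound, $z^*\ge-2\log L$ with probability $1-e^{-\Omega(k)}$.

**Step 3: A smoothed window.** Put $\lambda=1-1/\beta\in[1/4,1]$. For $z\in\delta\mathbb Z\cap[-3\log L,1]$, define $f_z(y)$ to be $e^{-\lambda(y-z)}$ for $y\ge z$, zero for $y\le z-\delta$, and linear in between. The total variation of $f_z$ is $2$, and that of $f_z'$ is $O(1/\delta)$.

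The expectations of a function under two laws differ by at most its total variation times their Kolmogorov distance. Hence
$$\mathbb E_\beta f_z(Z)=\Theta(1/\tau),\qquad\mu_\beta(|Z-z|\le\delta)=O(\delta/\tau).\tag{7}$$

Let $v_j\le1$ be the variance of the $j$-th coordinate under $\mu_\beta$. If $\xi_j$ is constant, that coordinate is uncorrelated with $f_z(Z)$. Otherwise (T5), with $\xi_j^*$ independent of $x$, gives
$$\mathbb E_\beta[(x-m_\beta)_jf_z(Z)]=\beta q_jv_j\,\mathbb Ef_z'(Z-\xi_j+\xi_j^*).$$
The argument of $f_z'$ is within $2\eta$ of $Z$, so it is within Kolmogorov distance $2\eta/\tau$ of $G$. Gaussian integration by parts now gives
$$\mathbb Ef_z'(Z-\xi_j+\xi_j^*)=\tau^{-2}\,\mathbb E[Gf_z(G)]+O\Big(\frac\eta{\delta\tau}\Big)=O\Big(\frac{\log L}{\tau^3}\Big).$$
Since $\sum_j(\beta q_jv_j)^2\le\tau^2$, we obtain
$$\|\mathbb E_\beta[(x-m_\beta)f_z(Z)]\|=O(\log L/\tau^2).\tag{8}$$
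By Lemma C.3 and a union bound, (7) and (8) hold for $\widehat{\mathbb E}_\beta$ and all these $z$, with probability at least $1-\varepsilon$.

**Step 4: Removing the smoothing.** Choose $z$ with $z\le z^*<z+\delta$, and put $y_i=w_\beta(s_i)f_z(Z(x_i))/n$. On $T$, the weight $y_i$ is proportional to $e^{(1-\lambda)\beta s_i}=e^{s_i}$. Outside $T$, it vanishes unless $|Z(x_i)-z|\le\delta$. By (7), $y(T^c)=O(\delta/\tau)$ and $y(T)=\Theta(1/\tau)$. We have
$$\mathrm{out}(\hat p)-m_\beta=\sum_{i\in[n]}\frac{y_i}{y(T)}(x_i-m_\beta)-\sum_{i\notin T}\frac{y_i}{y(T)}(x_i-m_\beta).$$
By (8), the first sum has norm $O(\log L/\tau)$. On $\mathcal G$, Part 2 of Lemma C.2 bounds the norm of the second by $O(r\delta)+1/L$. Both are $O(\log L/\sqrt L)$. ∎

### D.2 Main Result 4: Lower Bound for Signs

*Proof of Theorem 7.1.* Let $b$ be the largest even integer with $2^b\le\sqrt L$. Choose the integer $d$ so that $\nu=n2^{-d}$ satisfies $k/(2^b\nu)\in[3/2,3)$. Then $d=\Theta(L)$ and $\nu\ge n^C/(3\sqrt L)$. By the Chernoff bound and a union bound, with probability $1-o(1)$ every point of $\{-1,1\}^d$ occurs $(1\pm n^{-C/4})\nu$ times.

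Let $q=a/\sqrt d$, where $a$ has

- $b/2$ entries equal to $1/(2b)$ and $b/2$ entries equal to $1/(8b)$, which we call *light*;
- $3\cdot2^b$ entries equal to $1$;
- all remaining entries equal to $2$.

The score of $x$ is $\|q\|_1-2D(x)/\sqrt d$, where $D(x)$ is the sum of $a_j$ over the negative coordinates of $x$.

Exactly $2^b$ points have $D<1$, and their light coordinates take all possible signs. Exactly $3\cdot2^b$ points have $D=1$, and their light coordinates are all $+1$. By the choice of $d$, the window consists of the tokens with $D\le1$. Their weights agree within a factor $e^{2/\sqrt d}$. Thus every light coordinate of $\mathrm{out}(\hat p)$ equals $3/4+o(1)$.

Since all points occur almost equally often, coordinate $j$ of $\mathrm{out}(p^\beta)$ is $\tanh(\beta q_j)+o(1)$, uniformly in $\beta$. Up to $o(1)$, the two light groups therefore have values $\tanh y$ and $\tanh(y/4)$ for some $y\in[0,\infty]$.

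If $\tanh(y/4)\ge5/8$, then $y\ge5/2$ and $\tanh y>7/8$. So one of the two groups differs from $3/4$ by at least $1/8$. The distance is at least $(1/8-o(1))\sqrt{b/2}$. Since $b\ge\frac12\log_2L-2$, this exceeds $\frac1{15}\sqrt{\log L}$ for large $n$. ∎

In this example $|T|\ge(4/3-o(1))k$ and $\hat p$ is almost uniform on $T$, so $H(\hat p)\ge CL$. Hence the rate in Theorem 5.1 is also optimal.

### D.3 Main Result 5: Lower Bound without Regularity

*Proof of Theorem 7.2.* Let $b=\lfloor\log_2(n/k)\rfloor-1$ and $d=b+1$. The first coordinate is $1$ with probability $L/n$ and is $0$ otherwise. Call a token a *sink* if this coordinate is $1$. The other $b$ coordinates are uniform signs. Put
$$q=(1,1/n,\dots,1/n),\qquad v=(0,1,\dots,1)/\sqrt b.$$

By the Chernoff and Hoeffding bounds, the following hold with probability $1-o(1)$.

- There are between $1$ and $2L$ sinks, and each has $|\langle v,x\rangle|\le L^{1/4}$.
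- At least $k$ other tokens have all signs positive.
- The average of $\langle v,x\rangle$ over the non-sinks is $o(1)$.

The window consists of the sinks and the all-positive non-sinks. The sinks have total sparse weight $O(L/k)$, so $\langle v,\mathrm{out}(\hat p)\rangle=\sqrt b-o(1)$.

If $\beta\le3L$, the softmax weights of the non-sinks agree within a factor $e^{6Lb/n}$. Their weighted average of $\langle v,x\rangle$ is then $o(1)$. If $\beta>3L$, their total weight is at most $ne^{-3L(1-2b/n)}\le1/n$.

In both cases $\langle v,\mathrm{out}(p^\beta)\rangle\le L^{1/4}+o(1)$. This bound passes to the convex hull, whose distance from $\mathrm{out}(\hat p)$ is therefore at least $(1-o(1))\sqrt b$. ∎
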